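\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Tr}{\mathcal{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Proj}{Proj}

\title{Sharply Bounding the Duality Gap in\\ Constrained Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

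\begin{document}
\maketitle

\begin{abstract}
Safe multi-agent reinforcement learning often relies on Lagrangian methods, which replace constraints by prices. For one agent, strong duality justifies this step. For several agents who randomize independently, Alatur, Ramponi, He and Krause showed that strong duality fails already in Constrained Markov Potential Games (CMPGs), and they asked when primal-dual methods can still work. We answer this question with a sharp bound. Let $\kappa$ be the largest loss, under optimal continuation, from replacing a correlated action by independent actions at \emph{one} state and \emph{one} step. Under a joint Slater condition, a CMPG with $k$ constraints has duality gap at most $k\kappa$. The horizon and the numbers of states, actions and agents do not otherwise enter. For example, in cooperative games of bounded diameter with a constant margin per step, the gap stays bounded as the horizon grows. For fixed $k$, a polynomial-time primal-dual algorithm finds an exactly feasible product policy within $k\kappa+\eps$ of the global optimum. The gap can equal $k\kappa$, and achieving error $(1-\eta)k\kappa$ is NP-hard for every fixed $k$ and $\eta>0$. Our proof uses a fixed point, and this is inherent: when $k$ is part of the input, attaining the bound is PPAD-complete.
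\end{abstract}

\section{Introduction}

Agents that share an environment usually share its safety requirements too. Vehicles must limit their risk of collision, and transmitters must respect a common interference budget. \emph{Constrained Markov Potential Games} \citep[CMPGs,][]{alatur} model such problems by adding coupled constraints to Markov Potential Games \citep[MPGs,][]{leonardos}. They include all cooperative Markov games with constraints on expected costs.

A standard heuristic attaches a Lagrange multiplier to each constraint and solves the resulting unconstrained game \citep{diddigi}. \citet{alatur} found an obstacle to this approach. The dual problem behaves as if the agents could correlate their actions, whereas a solution must factor into independent policies. They gave a one-step game with a positive duality gap, turned to coordinate ascent, and left open under which conditions primal-dual methods work.

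Their example does not show what happens over many steps. The loss from independence might be paid at every state and step. Worse, one miscoordinated action might shift every later cost and make the policy infeasible. We prove that the agents can meet all constraints exactly while paying for independence only \emph{once per constraint}. Our contributions are as follows:
\begin{enumerate}[leftmargin=*]
\item Under a joint Slater condition, we bound the duality gap by $k\kappa$, where $k$ is the number of constraints and $\kappa$ is the loss from independence at a single decision. The bound is attained for every $k$ (Section~\ref{sec:duality}). In cooperative games, it yields gaps independent of the horizon under bounded diameter, mixing or additive transitions.
\item We give a primal-dual algorithm that returns a feasible product policy within $k\kappa+\eps$ of the \emph{global} optimum. It needs no feasible initial policy. It runs in polynomial time for fixed $k$, and it solves only logarithmically many unconstrained problems for $k=1$ (Section~\ref{sec:algorithm}).
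\item We prove that $k\kappa$ is also the computational threshold. For each fixed $k$, improving it by any constant factor is NP-hard. For unbounded $k$, attaining it is PPAD-complete. Both results hold for anonymous games with two actions per agent (Section~\ref{sec:hardness}).
\item For cooperative games with unknown transitions, we obtain the same guarantee from one batch of $\widetilde{O}(\eps^{-2})$ generative-model samples (Section~\ref{sec:learning}).
\end{enumerate}

\section{Related Work}

\textbf{Constrained Markov Potential Games:} The coordinate-ascent method of \citet{alatur} reaches an approximate Nash policy from a feasible starting point. \citet{jordan} achieve this with independent learners, and \citet{jordankam} use a log barrier in potential games with playerwise concave constraints. These guarantees concern unilateral deviations, and a Nash policy can be far from maximizing the potential. We are not aware of an earlier general bound on the duality gap of CMPGs.

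\textbf{Lagrangian Methods for Several Agents:} \citet{das} obtain nonstationary solutions by playing equilibria of a sequence of Lagrangian games. \citet{fan} prove Lagrangian stationarity and approximate feasibility for an episode-level \emph{mixture} of product policies. \citet{amaya} exploit separable dynamics, and \citet{khan} study duality for history-dependent policies in discounted, partially observed teams. We require a single Markov product policy that is exactly feasible, and we compare it with the dual value.

\textbf{Constrained Markov Decision Processes:} With one agent, strong duality holds \citep{altman,paternain}, and some optimal policy uses at most $k$ randomizations \citep{ross,altman}. Our policies have the same sparsity. However, factorizing a sparse optimal policy can violate the constraints by an amount linear in the horizon (Example~\ref{ex:rounding}). \citet{mcmahan} approximates the best deterministic history-dependent policy, which is a different benchmark.

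\textbf{Nonconvex Duality:} For a \emph{separable} problem, the Shapley--Folkman lemma bounds the duality gap by the nonconvexity of a few summands \citep{starr,aubin}, and convex optimization finds a matching solution \citep{udell}. Our bound has this form, although the decisions in a Markov game are not separable. The closest precedent for our proof is due to \citet{budish}. He perturbs budgets so that few demands jump at any price and then applies a fixed-point theorem. Computing his equilibria is PPAD-complete \citep{othman}. We perturb the multipliers seen by different states and steps. Our parameter $\kappa$ is built from an additive form of the correlation gap of \citet{agrawal}.

\section{Background and Problem Definition}
\label{sec:background}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and let $\Delta_X$ be the set of distributions on a finite set $X$. Total variation distance is denoted by $\TV$, the all-ones vector by $\one$, and $\spn f=\max f-\min f$.

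\subsection{Constrained Markov Potential Games}

We use the model of \citet{alatur}. There are $n$ agents, a finite state space $\St$, a finite joint action space $\Ac=\times_i\Ac_i$, a horizon $H$, transitions $\Tr_h$ and an initial distribution $\mu$. Rewards $r_{i,h}$ and costs $c_{j,h}$, $j\in[k]$, map $\St\times\Ac$ to $[0,1]$. The thresholds are $\alpha\in[0,H]^k$.

\textbf{Policies:} A \emph{site} is a pair $x=(s,h)$, and there are $N=|\St|H$ sites. A policy $\pi\in\Pi$ assigns a \emph{product} distribution $\pi_x\in\Delta_\Ac$ to each site. Thus the agents observe the state but have no memory and no shared randomness. We let $p^\pi(x)=\Pr^\pi(s_h=s)$ and $w_x=\max_\pi p^\pi(x)\le1$.

\textbf{Values and Feasibility:} For a stage function $\ell$, let $V^\ell(\pi)=\E^\pi\sum_h\ell_h(s_h,a_h)$. We collect the costs in $V^c=(V^{c_1},\dots,V^{c_k})$ and call $\pi$ \emph{feasible} if $V^c(\pi)\le\alpha$. A feasible policy is \emph{$\eps$-Nash} if no agent gains more than $\eps$ from a feasible unilateral deviation.

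\textbf{Potential Function:} We assume a function $\Phi:\Pi\to\R$ such that $\Phi(\pi)-\Phi(\pi')=V^{r_i}(\pi)-V^{r_i}(\pi')$ whenever $\pi$ and $\pi'$ differ only for agent $i$. Then $\spn\Phi\le nH$. The game is \emph{cooperative} if all agents have the same reward $r$, in which case we take $\Phi=V^r$.

It is convenient to write every potential as a value function, as in reductions of potential games to teams \citep{mguni}. Appendix~\ref{app:background} gives a short proof for this model.

\begin{lemma}\label{lem:stage}
There is a stage function $\phi$, computable by policy evaluation, such that $\Phi-V^\phi$ is constant on $\Pi$.
\end{lemma}

From now on $\Phi=V^\phi$, with $\phi=r$ in cooperative games.

\subsection{The Primal and Dual Problems}

For $\lambda\in\R^k_+$, define
\[
\Lag(\pi,\lambda)=\Phi(\pi)-\ip{\lambda}{V^c(\pi)-\alpha},\qquad d(\lambda)=\max_{\pi\in\Pi}\Lag(\pi,\lambda).
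\]
The primal value $P^*$ is the largest potential of a feasible policy. The dual value is $D^*=\inf_{\lambda\ge0}d(\lambda)\ge P^*$.

Consider the unconstrained Markov decision process (MDP) with action space $\Ac$ and reward $\phi-\ip{\lambda}{c}$. Let $Q^\lambda_x:\Ac\to\R$ be its optimal action-value function at site $x$, and let $W^\lambda_x=\max_aQ^\lambda_x(a)$. Let $g_x(\lambda)$ be the first maximizer in a fixed order on $\Ac$. Deterministic policies are product policies, so
\[
d(\lambda)=\E_{s\sim\mu}W^\lambda_{(s,1)}+\ip{\lambda}{\alpha}.
\]
We search for multipliers in $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le U\}$, where $U>0$ is a parameter.

\begin{definition}[Joint Slater constant]
$\zeta=\min_{\nu\in\Delta_{[k]}}\max_{\pi\in\Pi}\ip{\nu}{\alpha-V^c(\pi)}$.
\end{definition}

If some policy, or some mixture of policies, meets all constraints with margin $\zeta_0$, then $\zeta\ge\zeta_0$. The Slater constant of \citet{alatur} is more demanding: each agent must be able to create the margin alone, against every policy of the others. Our definition gives
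\begin{equation}\label{eq:slater}
d(\lambda)\ge\min_\Pi\Phi+U\zeta\qquad\text{whenever }\lambda\ge0\text{ and }\|\lambda\|_1=U.
\end{equation}

\section{How Large Is the Duality Gap?}
\label{sec:duality}

We first measure the value of correlation at a single decision. Proofs omitted from this section are in Appendix~\ref{app:duality}.

\begin{definition}[One-step correlation gap]
For $q\in\Delta_\Ac$, let $q^\otimes$ be the product of its $n$ marginals. Define
\[
\Gamma(Q)=\max_{q\in\Delta_\Ac}\big(\E_qQ-\E_{q^\otimes}Q\big),\qquad
\kappa=\max_{\lambda\in\Lambda}\max_x\;w_x\,\Gamma(Q^\lambda_x).
\]
\end{definition}

Call $f$ \emph{additive} if $f(a)=\sum_if_i(a_i)$. Such a function has the same mean under $q$ and $q^\otimes$, so
\begin{equation}\label{eq:additive}
0\le\Gamma(Q)\le\spn(Q-f)\qquad\text{for every additive }f.
\end{equation}
In particular, $\kappa$ is at most the Lagrangian cost of one wrong joint action followed by optimal play. It depends on $U$, and it involves only \emph{optimal} action values. The following theorem is our main result.

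\begin{theorem}\label{thm:gap}
For every CMPG and every $U>0$, there are $\hat\lambda\in\Lambda$ and a policy $\hat\pi\in\Pi$, deterministic at all but at most $k$ sites, such that
\begin{equation}\label{eq:saddle}
\min_{\lambda\in\Lambda}\Lag(\hat\pi,\lambda)=\Lag(\hat\pi,\hat\lambda)\ge d(\hat\lambda)-k\kappa.
\end{equation}
If $U\zeta\ge\spn\Phi+k\kappa$, then $\hat\pi$ is feasible and $\Phi(\hat\pi)\ge D^*-k\kappa$. In particular,
\[
D^*-P^*\le k\kappa.
\]
\end{theorem}

\begin{proposition}\label{prop:tight}
For every $k$ and $H\ge k$, there is a cooperative two-agent CMPG with $\zeta=1/2$, with $\kappa=1/4$ for every $U$, and with $D^*-P^*=k\kappa$.
\end{proposition}

\begin{proof}
Take one state and actions $\{0,1\}$. At step $j\le k$, the reward is $a_1a_2$ and cost $j$ is $(a_1+a_2)/2$. All other rewards and costs vanish, and $\alpha_j=1/2$. At these steps $\Gamma(Q^\lambda_x)$ is the largest covariance of two bits, which is $1/4$. If the agents play $1$ with probabilities $y_1,y_2$, feasibility requires $y_1+y_2\le1$. Hence $P^*=k/4$. Finally, $d(\lambda)=\sum_j(\max\{0,1-\lambda_j\}+\lambda_j/2)$ has minimum $k/2$.
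\end{proof}

Some condition on the dynamics is needed for the gap to be small relative to $H$. Take $k=1$ in this example, store the first joint action in the state, pay its reward and cost at every step, and set $\alpha=H/2$. The gap becomes $H/4$. The next corollary lists standard conditions that exclude this behavior.

\begin{corollary}\label{cor:classes}
Consider a cooperative CMPG with one of the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Bounded diameter.} The model does not depend on $h$, and the agents can jointly reach any state from any other within $\mathsf D$ steps in expectation. Set $\tau=\mathsf D+1$.
\item \emph{Additive transitions.} Each $\Tr_h(s'|s,\cdot)$ is additive. Set $\tau=1$.
\item \emph{Mixing.} There are $\sigma>0$ and $\nu_h\in\Delta_\St$ with $\Tr_h(\cdot|s,a)\ge\sigma\nu_h$ for all $s,a,h$. Set $\tau=1/\sigma$.
\item \emph{Diffuse states.} We have $w_x\le\rho$ at every site. Set $\tau=\rho H$.
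\end{enumerate}
If $\zeta\ge3k\tau$, then Theorem~\ref{thm:gap} applies with $U=3H/\zeta$, and $D^*-P^*\le k\kappa\le4k\tau H/\zeta$.
\end{corollary}

With a constant margin per step, $\zeta=\Omega(H)$, the gap is $O(k\tau)$. In cases (a)--(c), the gap per step therefore vanishes at rate $1/H$. In case (d), suppose that the agents have independent local states whose initial and transition probabilities are at most $p<1$. Then $\rho=p^n$, so the gap is exponentially small in the number of agents, however their rewards and costs are coupled.

Before describing the proof, we show why the obvious argument fails.

\begin{example}[Factorizing an optimal correlated policy]\label{ex:rounding}
Take two agents with actions $\{0,1\}$, states $\{0,1\}$ and initial state $0$. The next state is $\max\{a_1,a_2\}$. The reward and the cost both equal the current state, and $\alpha=(H-1)/2$. The diameter is $1$. One optimal correlated policy lets both agents play the same fair coin at step $1$ and play the current state afterwards. It randomizes at a single site. Yet replacing the shared coin by independent coins violates the constraint by $(H-1)/4$.
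\end{example}

A small change in the Lagrangian can thus hide a large change in the costs. We deal with this by factorizing \emph{before} choosing the multiplier, so that the multiplier can respond to the effect of miscoordination.

\begin{definition}[Staggered greedy policy]
Fix $\delta>0$. Partition $[0,1)$ into $N$ half-open intervals $I_x$ of length $1/N$, one for each site. For $t\in[0,1)$, let
\[
[\lambda]_t=\delta\lfloor\lambda/\delta+t\one\rfloor,
\]
with the floor taken coordinatewise. Under the policy $\pi^\lambda$, each agent at site $x$ privately draws $t$ uniformly from $I_x$ and plays its own component of $g_x([\lambda]_t)$.
\end{definition}

Every site is greedy for almost the same multiplier. As a coordinate of $\lambda$ grows, the sites switch to its next grid value one at a time.

\begin{lemma}\label{lem:stagger}
For all $\lambda,\lambda'\in\Lambda$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
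\item $\pi^\lambda$ is deterministic at all but at most $k$ sites, and it is obtained by solving at most $k+1$ MDPs;
\item $\sum_x\TV(\pi^\lambda_x,\pi^{\lambda'}_x)\le nN\|\lambda-\lambda'\|_1/\delta$;
\item $\Lag(\pi^\lambda,\lambda)\ge d(\lambda)-k\kappa-2kH^2\delta$.
\end{enumerate}
\end{lemma}

Thus $\lambda\mapsto\pi^\lambda$ is a \emph{continuous} approximate maximizer of the Lagrangian over product policies. By Brouwer's theorem, the projected dual update has a fixed point, and this point yields Theorem~\ref{thm:gap}.

\section{Solving the Primal Problem}
\label{sec:solving}

In this section the model is known and has rational entries. We allow two representations. A \emph{tabular} game lists its data for every joint action. An \emph{anonymous} game, in this paper, is a cooperative game with actions $\{0,1\}$ whose data depend on $a$ only through $\bar a=\frac1n\sum_ia_i$. It lists its data for the $n+1$ values of $\bar a$.

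In both representations, backward induction and policy evaluation take polynomial time. For anonymous games, the law of $\bar a$ is computed by convolution. The proofs for this section are in Appendix~\ref{app:solving}.

\subsection{A primal-dual algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:spd} searches for a multiplier at which the dual update almost stops. A slight tightening of the constraints makes the output exactly feasible.

\begin{algorithm}[h]
\caption{Staggered Primal-Dual (Known Transitions)}\label{alg:spd}
\begin{algorithmic}[1]
\Require $\eps>0$ (accuracy), $U>0$ (multiplier radius)
\State Set $\delta=\eps/(4kH^2)$, $\beta=\eps/(8U)$ and $M=knNH/\delta$.
\State Define the dual update $T(\lambda)=\Proj_\Lambda\big(\lambda+V^c(\pi^\lambda)-\alpha+\beta\one\big)$.
\State Find $\lambda\in\Lambda$ with $\|T(\lambda)-\lambda\|_2\le\beta/(M+1)$, by bisection if $k=1$ and grid search otherwise.
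\State \Return $\lambda^+=T(\lambda)$ and $\pi=\pi^{\lambda^+}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that
\begin{equation}\label{eq:condition}
U\zeta\ge\spn\Phi+k\kappa+\eps.
\end{equation}
Then Algorithm~\ref{alg:spd} returns a feasible policy with
\[
\Phi(\pi)\ge d(\lambda^+)-k\kappa-\eps\ge D^*-k\kappa-\eps.
\]
With $L=2+knNHU/\eps$, it solves $O(\log L)$ unconstrained MDPs if $k=1$, and $L^{O(k)}$ in general.
\end{theorem}

\textbf{Remark:} No feasible policy has potential above $D^*$, so the output is $(k\kappa+\eps)$-Nash. It also supplies the feasible starting point assumed by \citet{alatur}. Each update of their coordinate-ascent method raises the potential by more than $\eps'/2$. From our starting point, it therefore reaches an $\eps'$-Nash policy within $2(k\kappa+\eps)/\eps'$ updates, in place of $2nH/\eps'$, and keeps the global guarantee.

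\subsection{Matching hardness results}
\label{sec:hardness}

Proposition~\ref{prop:tight} limits comparisons with $D^*$. An algorithm that ignores duality might still get much closer to $P^*$. The next theorem rules this out.

\begin{theorem}\label{thm:np}
Fix $k\ge1$ and $\eta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a feasible policy with
\[
\Phi(\pi)\ge P^*-(1-\eta)k\kappa
\]
in every anonymous CMPG with $k$ constraints. This holds even if $H=2k$ and \eqref{eq:condition} is satisfied with $\eps=1$ and a polynomially bounded $U$.
\end{theorem}

For fixed $k$, the primal-dual method thus has the best possible constant in front of $\kappa$ among all polynomial-time algorithms. Our last result in this section concerns the dependence on $k$.

\begin{theorem}\label{thm:ppad}
Consider the following promise problem, where $k$ is part of the input: given a tabular or anonymous CMPG and numbers $U,\eps$ satisfying \eqref{eq:condition}, find a feasible policy with $\Phi(\pi)\ge D^*-k\kappa-\eps$. This problem is in PPAD. It is PPAD-hard for anonymous games with $H=2$ and polynomially bounded $U$ and $1/\eps$.
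\end{theorem}

\textbf{Remark:} An optimal correlated policy can be found by linear programming. Hence no polynomial-time rounding of that policy attains the bound for all $k$, unless every problem in PPAD is solvable in polynomial time. This separates Theorem~\ref{thm:gap} from Shapley--Folkman bounds.

\section{Learning with Unknown Transitions}
\label{sec:learning}

Suppose now that rewards and costs are known, and that a generative model provides samples from $\Tr_h(\cdot|s,a)$. Staggered greedy policies form a $k$-parameter family, so one batch of samples suffices to evaluate all of them.

\begin{corollary}\label{cor:learning}
Consider a cooperative CMPG, and let $U\ge1$ and $\eps\in(0,1]$ satisfy $U\zeta\ge H+k\kappa+\eps$. Algorithm~\ref{alg:spd}, run on an empirical model with slightly tightened thresholds, returns a feasible policy with $\Phi(\pi)\ge D^*-k\kappa-\eps$ with probability at least $1-\delta'$. It uses
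\[
\widetilde O\big(k^3|\St||\Ac|H^5U^2/\eps^2\big)
\]
samples, where $\widetilde O$ hides logarithms of the parameters and of $1/\delta'$.
\end{corollary}

The proof is in Appendix~\ref{app:learning}.

\textbf{Remark:} In the setting of Corollary~\ref{cor:classes} with $k=1$, the bound is $\widetilde O(|\St||\Ac|H^7/(\eps^2\zeta^2))$. The bound of \citet{alatur} scales as $H^8/(\eps^3\zeta^2)$. The two results are not comparable. Ours gives a global guarantee, but it has the error floor $k\kappa$ and depends on $|\Ac|$ where theirs depends on $\sum_i|\Ac_i|$.

\section{Conclusion}

Under a joint Slater condition, the duality gap of a CMPG is at most the value of correlating $k$ single decisions. Primal-dual methods therefore work whenever one miscoordinated step is cheap, and for fixed $k$ no efficient method has a better worst-case constant.

Several questions remain. Our primal step maximizes the Lagrangian globally, and an arbitrary Nash policy of the Lagrangian game does not suffice for our proof. We locate a fixed point of the dual update by search, and we do not show that iterating the update converges. Our hardness results use many agents, so better constants may be possible for tabular games. Finally, it is open whether error $\mathrm{poly}(k)\,\kappa$ can be achieved in time polynomial in $k$.

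\appendix
\part*{Supplementary Material}

\section{Background and Problem Definition (Section~\ref{sec:background})}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Fix a joint action $b$. Let $R_{i,h}(s,a)$ be agent $i$'s expected reward from step $h$ onwards when $a$ is played at $(s,h)$ and $b$ is played afterwards. Write $a^{(i)}=(a_1,\dots,a_i,b_{i+1},\dots,b_n)$ and define
\[
\phi_h(s,a)=\sum_{i=1}^n\big[R_{i,h}(s,a^{(i)})-R_{i,h}(s,a^{(i-1)})\big].
\]
Given $\pi$, define $\pi^{h,i}$ as follows. All agents follow $\pi$ before step $h$, agents $1,\dots,i$ follow $\pi$ at step $h$, and all remaining actions are taken from $b$. The policies $\pi^{h,i}$ and $\pi^{h,i-1}$ differ only for agent $i$, so
\[
\Phi(\pi^{h,i})-\Phi(\pi^{h,i-1})=\E^\pi\big[R_{i,h}(s_h,a_h^{(i)})-R_{i,h}(s_h,a_h^{(i-1)})\big].
\]
Sum over $i$ and $h$, using $\pi^{h,n}=\pi^{h+1,0}$ and $\pi^{H,n}=\pi$. This gives $\Phi(\pi)-\Phi(\pi^{1,0})=V^\phi(\pi)$. The policy $\pi^{1,0}$ always plays $b$ and does not depend on $\pi$.
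\end{proof}

\section{How Large Is the Duality Gap? (Section~\ref{sec:duality})}
\label{app:duality}

We first establish the properties of the staggered greedy policy.

\begin{proof}[Proof of Lemma~\ref{lem:stagger}]
Let $q^\lambda_x$ be the law of $g_x([\lambda]_t)$ for $t$ uniform on $I_x$. The agents draw their offsets independently, so $\pi^\lambda_x=(q^\lambda_x)^\otimes$.

\textbf{(i)} Each coordinate of $t\mapsto[\lambda]_t$ has at most one jump on $[0,1)$. Hence this map takes at most $k+1$ values, and it is nonconstant on at most $k$ of the intervals $I_x$. Let $J$ be the set of the corresponding sites. For $x\notin J$, the distribution $q^\lambda_x$ is a point mass and equals $\pi^\lambda_x$.

\textbf{(ii)} For $t$ uniform on $[0,1)$, coordinate $j$ of $[\lambda]_t$ and $[\lambda']_t$ differs with probability at most $|\lambda_j-\lambda'_j|/\delta$. Coupling through the same $t$ gives
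\[
\sum_x\TV(q^\lambda_x,q^{\lambda'}_x)\le\sum_x\Pr\big([\lambda]_t\ne[\lambda']_t\mid t\in I_x\big)
=N\Pr\big([\lambda]_t\ne[\lambda']_t\big)\le\frac{N\|\lambda-\lambda'\|_1}{\delta}.
\]
The claim follows from $\TV(q^\otimes,q'^\otimes)\le n\TV(q,q')$.

\textbf{(iii)} Costs lie in $[0,1]$, so $\|Q^\lambda_x-Q^\nu_x\|_\infty\le H\|\lambda-\nu\|_1$ for all $\nu\ge0$. Also $\|[\lambda]_t-\lambda\|_1\le k\delta$. Every action $a$ in the support of $q^\lambda_x$ therefore satisfies $Q^\lambda_x(a)\ge W^\lambda_x-2kH\delta$. By the definition of $\Gamma$,
\[
W^\lambda_x-\E_{\pi^\lambda_x}Q^\lambda_x\le
\begin{cases}2kH\delta+\Gamma(Q^\lambda_x)&x\in J,\\ 2kH\delta&x\notin J.\end{cases}
\]
Telescoping the Bellman equations gives the performance difference identity \citep{kakade},
\[
d(\lambda)-\Lag(\pi,\lambda)=\sum_xp^\pi(x)\big(W^\lambda_x-\E_{\pi_x}Q^\lambda_x\big).
\]
Apply it to $\pi=\pi^\lambda$, and use $\sum_xp^\pi(x)=H$, $p^\pi(x)\le w_x$ and $|J|\le k$.
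\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\textbf{1. Approximate saddle point:} Fix $\delta>0$ and let $F(\lambda)=V^c(\pi^\lambda)-\alpha$. By Lemma~\ref{lem:stagger}(ii), $F$ is continuous. Brouwer's theorem gives $\lambda_\delta\in\Lambda$ with $\lambda_\delta=\Proj_\Lambda(\lambda_\delta+F(\lambda_\delta))$. The characterization of Euclidean projections yields
\[
\ip{\lambda-\lambda_\delta}{F(\lambda_\delta)}\le0\qquad\text{for all }\lambda\in\Lambda.
\]
Write $\pi_\delta=\pi^{\lambda_\delta}$. Together with Lemma~\ref{lem:stagger}(iii), this shows that
\[
\min_{\lambda\in\Lambda}\Lag(\pi_\delta,\lambda)=\Lag(\pi_\delta,\lambda_\delta)\ge d(\lambda_\delta)-k\kappa-2kH^2\delta.
\]
The policies that randomize at no more than $k$ sites form a compact set, and $\Lag$ and $d$ are continuous. Any limit point $(\hat\pi,\hat\lambda)$ as $\delta\to0$ therefore has the stated sparsity and satisfies \eqref{eq:saddle}.

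\textbf{2. Feasibility:} Suppose that $\hat\pi$ violates a constraint. Since $\hat\lambda$ minimizes $\Lag(\hat\pi,\cdot)$ over $\Lambda$, we have $\|\hat\lambda\|_1=U$ and $\Lag(\hat\pi,\hat\lambda)<\Phi(\hat\pi)$. However, \eqref{eq:slater} and \eqref{eq:saddle} give
\[
\Lag(\hat\pi,\hat\lambda)\ge\min\Phi+U\zeta-k\kappa\ge\max\Phi,
\]
a contradiction.

\textbf{3. Value:} We have $P^*\ge\Phi(\hat\pi)=\Lag(\hat\pi,0)\ge\Lag(\hat\pi,\hat\lambda)\ge D^*-k\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
For $\lambda\in\Lambda$, the reward $r-\ip{\lambda}{c}$ lies in $[-U,1]$. Shift it into $[0,R]$, where $R=1+U$. This does not change $\Gamma$. Write $W_h(s)$ for the shifted optimal value, with $W_h=0$ for $h>H$. We show $\kappa\le R\tau$ in each case, using \eqref{eq:additive}.

(a) We use the standard diameter argument \citep{jaksch}. Since the model does not depend on $h$, we have $W_{h+t}(s')\ge W_h(s')-Rt$ for every $t\ge0$. Traveling from $s$ to $s'$ and then playing optimally gives $W_h(s)\ge W_h(s')-R\mathsf D$. Hence $\spn Q^\lambda_x\le R(1+\mathsf D)$.

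(b) The expected continuation value is additive, and the immediate reward has span at most $R$.

(c) The span of the step-$h$ action values over all $(s,a)$ is at most $R+(1-\sigma)\spn W_{h+1}$. By backward induction, it is at most $R/\sigma$.

(d) We have $w_x\spn Q^\lambda_x\le\rho RH$.

Since $\zeta\le H$, the choice $U=3H/\zeta$ gives $R\le4U/3$. Hence $k\kappa\le4k\tau H/\zeta\le4H/3$. As $\spn\Phi\le H$, we obtain $U\zeta=3H\ge\spn\Phi+k\kappa+2H/3$. Thus Theorem~\ref{thm:gap} applies, and \eqref{eq:condition} also holds for every $\eps\le2H/3$.
\end{proof}

\section{Solving the Primal Problem (Section~\ref{sec:solving})}
\label{app:solving}

\subsection{Analysis of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $F(\lambda)=V^c(\pi^\lambda)-\alpha$. Coupling trajectories gives $|V^{c_j}(\pi)-V^{c_j}(\pi')|\le H\sum_x\TV(\pi_x,\pi'_x)$. By Lemma~\ref{lem:stagger}(ii), $F$ is $M$-Lipschitz in the Euclidean norm.

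\textbf{1. The search succeeds:} The map $T$ has a fixed point, and $\lambda\mapsto T(\lambda)-\lambda$ is $(M+2)$-Lipschitz. Every point of $\Lambda$ within distance $\gamma=\beta/((M+1)(M+2))$ of a fixed point passes the test in line 3. The grid $\Lambda\cap(\gamma/k)\mathbb Z^k$ contains such a point and has at most $(1+kU/\gamma)^k$ elements.

For $k=1$, we have $T(0)\ge0$ and $T(U)\le U$. Bisection on the sign of $T(\lambda)-\lambda$ therefore maintains an interval that contains a fixed point. It needs $O(\log(2+U/\gamma))$ steps. Each evaluation of $T$ solves at most $k+1$ MDPs, and $U/\gamma\le L^{O(1)}$ because \eqref{eq:condition} implies $UH\ge\eps$ and, when $U\geq 1$, $M\le L^{O(1)}$. If $U<1$, the same bounds hold with $U$ replaced by $1$ in $L$, which is how $L$ is to be read in that case.

\textbf{2. Value:} Let $v=\lambda+F(\lambda)+\beta\one-\lambda^+$. By the characterization of projections, $\lambda^+$ maximizes $\ip{\cdot}{v}$ over $\Lambda$. In particular, $\ip{\lambda^+}{v}\ge0$. Moreover,
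\[
\|v-F(\lambda^+)-\beta\one\|_2\le(M+1)\|\lambda-\lambda^+\|_2\le\beta,
\]
so $F(\lambda^+)\le v\le F(\lambda^+)+2\beta\one$. It follows that $\ip{\lambda^+}{F(\lambda^+)}\ge-2U\beta=-\eps/4$. By Lemma~\ref{lem:stagger}(iii),
\begin{equation}\label{eq:value}
\Phi(\pi)=\Lag(\pi,\lambda^+)+\ip{\lambda^+}{F(\lambda^+)}\ge d(\lambda^+)-k\kappa-3\eps/4.
\end{equation}

\textbf{3. Feasibility:} If some $v_j>0$, then $\|\lambda^+\|_1=U$. In that case \eqref{eq:slater}, \eqref{eq:condition} and \eqref{eq:value} give $\Phi(\pi)\ge\max\Phi+\eps/4$, which is impossible. Hence $F(\lambda^+)\le v\le0$.
\end{proof}

\subsection{NP-hardness below the bound}

Both reductions use the following fact. If the agents act independently and $\E\bar a=y$, then
\begin{equation}\label{eq:agree}
\Pr(\bar a=0)\le e^{-ny},\qquad\Pr(\bar a=1)\le e^{-n(1-y)}.
\end{equation}
We say that the agents \emph{disagree} if $0<\bar a<1$. Note that affine functions of $\bar a$ are additive.

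\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from \textsc{Clique} and start with $k=1$. Take a graph $(\mathcal V,\mathcal E)$ and an integer $K$ with $2\le K\le|\mathcal V|$ and $m=\binom K2\le|\mathcal E|$. Set
\[
B=|\mathcal V|+2|\mathcal E|+\lceil2/\eta\rceil,\quad Z=2|\mathcal E|+B^2|\mathcal V|,\quad
\theta=\frac1{2BZ},\quad n=\lceil4B^3\ln(4/\eta)\rceil.
\]

\textbf{1. The game:} The initial state is the edge $e$ with probability $2/Z$ for each $e\in\mathcal E$, and a relay state otherwise. The relay leads to a uniformly random vertex. An edge leads to a uniformly random endpoint with probability $\bar a$, and to an idle state otherwise. The cost is $\bar a$ at edges, $2\bar a/B$ at vertices and zero elsewhere.

The reward is $(1+c)/2$, less a penalty $\theta/w_x$ if the agents disagree at an edge or vertex $x$. Here $w_e=2/Z$ and $w_v=(B^2+\deg v)/Z$. All rewards lie in $[0,1]$. Apart from the penalty, each $Q^\lambda_x$ is affine in $\bar a$. By \eqref{eq:additive}, $\kappa\le\theta$ for every $U$.

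Let $y_e$ and $z_v$ be the means of $\bar a$ under $\pi$ at $e$ and $v$. Then $p^\pi(v)=(B^2+\sum_{e\ni v}y_e)/Z$. Hence $p^\pi(x)\ge(1-\eta/2)w_x$ at every edge and vertex, and
\[
V^c(\pi)=4\theta f(y,z),\qquad f(y,z)=B^2\sum_vz_v+B\sum_ey_e+\sum_e\sum_{v\in e}y_ez_v.
\]
Set $f^*=B^2K+Bm+2m$ and $\alpha=4\theta f^*$. Since $f^*\le f(\one,\one)$, we have $\alpha\le2$. If $u_x$ denotes the probability of disagreement at $x$, then
\begin{equation}\label{eq:loss}
1+\frac\alpha2-\Phi(\pi)=2\theta\big(f^*-f(y,z)\big)+\theta\sum_{x\in\mathcal E\cup\mathcal V}\frac{p^\pi(x)}{w_x}\,u_x.
\end{equation}
Both terms on the right are nonnegative for feasible $\pi$.

For binary $(y,z)$, compare digits in base $B$. Since $2|\mathcal E|<B$, we have $f(y,z)=f^*$ exactly when $K$ vertices and $m$ edges are selected and every selected edge has both endpoints selected. Such a point exists if and only if the graph has a $K$-clique.

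\textbf{2. A clique exists:} Playing this binary point unanimously is feasible and makes \eqref{eq:loss} zero. Hence $P^*=1+\alpha/2$.

\textbf{3. No clique exists:} Let $\pi$ be feasible. If some $u_x>1-\eta/2$, then \eqref{eq:loss} exceeds $(1-\eta)\theta$.

Otherwise, by \eqref{eq:agree}, every coordinate of $(y,z)$ is within $\ln(4/\eta)/n$ of $\{0,1\}$. The polynomial $f$ has degree two and nonnegative coefficients with sum at most $B^3$. Rounding $(y,z)$ therefore changes $f$ by at most $2B^3\ln(4/\eta)/n\le1/2$. The rounded value is an integer, is at most $f^*+1/2$, and differs from $f^*$. It is thus at most $f^*-1$. Hence $f(y,z)\le f^*-1/2$, and \eqref{eq:loss} is at least $\theta$. In both cases $\Phi(\pi)<1+\alpha/2-(1-\eta)\theta$.

\textbf{4. Conclusion:} For general $k$, play $k$ copies in sequence. Redraw the state from $\mu$ between copies, and charge copy $j$ to constraint $j$. Later copies add only constants to the action values, so $\kappa\le\theta$ still holds.

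An algorithm as in the theorem returns potential at least $k(1+\alpha/2)-(1-\eta)k\theta$ if a clique exists. By step 3, no feasible policy reaches this value otherwise. The algorithm therefore decides \textsc{Clique}. Finally, always playing $0$ has zero cost, so $\zeta\ge\alpha\ge4\theta$. Thus \eqref{eq:condition} holds with $\eps=1$ and $U=k/\theta$.
\end{proof}

\subsection{PPAD-completeness at the bound}

We use two known results. First, consider a self-map of a rational polytope that is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that it moves by at most a given rational distance is in PPAD \citep{etessami}.

Second, for a sufficiently small rational constant $\xi\in(0,1/6)$, the following \emph{threshold game} problem is PPAD-hard \citep{peng,deligkas}. Given the adjacency matrix $A\in\{0,1\}^{k\times k}$ of a directed graph, find $z\in[0,1]^k$ such that, for all $j$,
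\[
(Az)_j>\tfrac12+\xi\ \Rightarrow\ z_j\le\xi,\qquad(Az)_j<\tfrac12-\xi\ \Rightarrow\ z_j\ge1-\xi.
\]

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
For membership, apply the first result to $T$. The proof of Theorem~\ref{thm:alg} converts any point that passes the test in line 3 into a solution.

For hardness, let $\psi:\R\to[0,1]$ equal $1$ up to $(1-\xi)/2$, equal $0$ from $(1+\xi)/2$ onwards, and be linear in between. It is $1/\xi$-Lipschitz, and we apply it to vectors coordinatewise. It suffices to find $t\in\R^k$ with
\begin{equation}\label{eq:threshold}
\|t-A\psi(t)\|_\infty\le\xi/2,
\end{equation}
because $z=\psi(t)$ then solves the threshold game. Set
\[
\sigma=\frac1{24k},\quad G=\frac{8k}\sigma,\quad\theta=\frac\xi{12kG},\quad
n=\big\lceil(8kG/\xi^2)^2\big\rceil,\quad\eps=\sigma\theta,\quad U=6k,
\]
and write $u(y)=G(1/2-y)$.

\textbf{1. The game:} The initial state is uniform on $s_1,\dots,s_k$. From $s_l$, an index $j\in[k]$ is drawn uniformly. The next state is $s_j^1$ with probability $1/2+\sigma A_{jl}\psi(u(\bar a))$, and $s_j^0$ otherwise. Cost $j$ is $\bar a$ at $s_j$, is $\bar a/8$ at $s_j^0$ and $s_j^1$, and is zero elsewhere. Every threshold is $\alpha_j=9/(16k)$.

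A \emph{fault} occurs if the agents disagree at step $1$, or if $\bar a\ne b$ at a state $s_j^b$. The reward is $(1+\sum_jc_j)/2$, less a penalty $\theta$ for a fault.

We have $w_x\le1/k$ at every site. At step $2$, each action-value function is affine in $\bar a$ up to the penalty. The optimal values of $s_j^0$ and $s_j^1$ differ by at most $\theta$ for every $\lambda$, since these states differ only in their penalties. At step $1$, each action-value function is therefore affine up to a term of span at most $\theta+\sigma\theta$. By \eqref{eq:additive},
\[
k\kappa+\eps\le(1+2\sigma)\theta.
\]
Always playing $0$ has zero cost, so $\zeta\ge9/(16k)$. As $\spn\Phi\le2$, condition \eqref{eq:condition} holds.

\textbf{2. The dual value:} For a policy $\pi$, let $y_l$ and $\bar\psi_l$ be the means of $\bar a$ and $\psi(u(\bar a))$ at $s_l$. The state $s_j^1$ is reached with probability $\frac1k\big(\frac12+\frac\sigma k(A\bar\psi)_j\big)$, and $s_j^0,s_j^1$ together have probability $1/k$. If there are no faults at step $2$, then
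\begin{equation}\label{eq:cost}
k\big(V^{c_j}(\pi)-\alpha_j\big)=y_j-\tfrac12+(A\bar\psi)_j/G.
\end{equation}
The last term lies in $[0,1/2)$. Given $\lambda$, take the policy without faults that has $y_j=1$ if $\lambda_j\le1/2$ and $y_j=0$ otherwise. It satisfies
\[
\Lag(\pi,\lambda)=1+\tfrac12\sum_j\alpha_j+\sum_j(\tfrac12-\lambda_j)\big(V^{c_j}(\pi)-\alpha_j\big)\ge1+\tfrac12\sum_j\alpha_j.
\]
Hence $D^*\ge1+\frac12\sum_j\alpha_j$. Every solution $\pi$ of our problem therefore satisfies
\begin{equation}\label{eq:budget}
\tfrac12\sum_j\big(\alpha_j-V^{c_j}(\pi)\big)+\theta\,\E^\pi[\text{number of faults}]\le(1+2\sigma)\theta.
\end{equation}

\textbf{3. Step 1 uses almost the whole allowance:} Fix a solution $\pi$. Feasibility and \eqref{eq:budget} give
\[
0\le k\big(\alpha_j-V^{c_j}(\pi)\big)\le3k\theta.
\]
Step $2$ contributes between $0$ and $1/8$ to $kV^{c_j}(\pi)$. Hence $y_j\in[7/16-3k\theta,\,9/16]\subset[1/4,3/4]$ for all $j$. By \eqref{eq:agree}, a fault occurs at step $1$ with probability at least $1-2e^{-n/4}\ge1-\sigma$. By \eqref{eq:budget}, a fault occurs at step $2$ with probability at most $3\sigma=1/(8k)$.

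Each $s_j^b$ is reached with probability at least $1/(4k)$, so its conditional fault probability is at most $1/2$. By \eqref{eq:agree}, the mean of $\bar a$ at $s_j^b$ is within $(\ln2)/n$ of $b$. Thus \eqref{eq:cost} holds for $\pi$ up to an error of $1/n$.

\textbf{4. Decoding:} Let $t_j=u(y_j)$. Multiplying \eqref{eq:cost} by $G$ and using step 3 gives
\[
|t_j-(A\bar\psi)_j|\le G(3k\theta+1/n).
\]
The variance of $\bar a$ is at most $1/n$, so $|\bar\psi_l-\psi(t_l)|\le G/(\xi\sqrt n)$. Therefore
\[
\|t-A\psi(t)\|_\infty\le3kG\theta+\frac Gn+\frac{kG}{\xi\sqrt n}\le\frac\xi4+\frac\xi8+\frac\xi8,
\]
which is \eqref{eq:threshold}. The game has size polynomial in $k$, so the reduction is complete.
\end{proof}

\section{Learning with Unknown Transitions (Section~\ref{sec:learning})}
\label{app:learning}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Let $b=\eps/(14kU)$. Draw $m$ samples for each $(s,a,h)$ and form the empirical game with thresholds $\alpha-b\one$. These are nonnegative because $\alpha_j\ge\zeta>b$. Run Algorithm~\ref{alg:spd} on this game with parameters $\eps/2$ and $U$. Hats denote quantities of the empirical game.

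\textbf{1. Concentration:} We claim that for $m=\widetilde O(kH^4/b^2)$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:conc}
\|\hat Q^\lambda_x-Q^\lambda_x\|_\infty\le Ub,\quad|\hat w_x-w_x|\le\frac bH,\quad\hat\zeta\ge\zeta-2b,\quad
|\hat V^\ell(\hat\pi^\lambda)-V^\ell(\hat\pi^\lambda)|\le b
\end{equation}
for all $\lambda\in\Lambda$, all sites $x$ and all $\ell\in\{r,c_1,\dots,c_k\}$.

Each inequality compares a backward recursion under $\Tr$ with the same recursion under $\hat\Tr$. If $f_h$ are the value functions of either recursion, induction shows that the two differ by at most
\[
\sum_h\max_{s,a}\big|(\hat\Tr_h-\Tr_h)f_{h+1}(s,a)\big|.
\]
For the first three inequalities, take the true optimal value functions for the rewards $r-\ip{\lambda}{c}$, the indicator of $x$, and $-\ip{\nu}{c}$ with $\nu\in\Delta_{[k]}$. Their spans are at most $2UH$, $1$ and $H$, respectively. For the last inequality, take the empirical value functions of $\hat\pi^\lambda$, whose spans are at most $H$.

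For fixed $\lambda$ or $\nu$, each $f_{h+1}$ is either deterministic or determined by the samples of steps after $h$. Hoeffding's inequality bounds each term by $\spn(f_{h+1})\sqrt{\iota/(2m)}$, except with probability $2|\St||\Ac|e^{-\iota}$. With $m\ge8H^4\iota/b^2$, the errors are at most $Ub/2$, $b/(4H)$, $b/4$ and $b/4$.

All compared quantities are Lipschitz in $\lambda$ or $\nu$, with constants polynomial in the parameters. For the last one, this follows from Lemma~\ref{lem:stagger}(ii). A union bound over nets of inverse-polynomial mesh therefore proves \eqref{eq:conc} with $\iota=\widetilde O(k)$. The tightened thresholds account for one further $b$ in the bound on $\hat\zeta$.

\textbf{2. Transfer:} Assume \eqref{eq:conc}. We have $\Gamma(\hat Q^\lambda_x)\le\Gamma(Q^\lambda_x)+2Ub$ and $\Gamma(\hat Q^\lambda_x)\le2UH$, so $\hat\kappa\le\kappa+4Ub$. Also $\hat d\ge d-2Ub$ on $\Lambda$. Since $(4k+3)Ub\le\eps/2$, we obtain $U\hat\zeta\ge H+k\hat\kappa+\eps/2$. Theorem~\ref{thm:alg} thus applies to the empirical game.

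Its output $\pi=\hat\pi^{\lambda^+}$ satisfies $V^c(\pi)\le\hat V^c(\pi)+b\one\le\alpha$ and
\[
\Phi(\pi)\ge\hat d(\lambda^+)-k\hat\kappa-\frac\eps2-b\ge D^*-k\kappa-\frac\eps2-(4k+3)Ub\ge D^*-k\kappa-\eps.
\]
The total number of samples is $|\St||\Ac|Hm$, as claimed.
\end{proof}

\end{document}
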